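# The Price of Promptness in Token-Passing Systems: Exact Cutoffs under Bounded Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical processes that pass one valueless token along the edges of an arbitrary graph, under fairness assumptions that require every process to receive the token. For specifications about $h\ge2$ processes, a cutoff bounds the size of the networks to which a given network can be reduced, independently of the specification. Jacobs, Sakr and Zimmermann state the cutoff $2h$ for both LTL∖X and Prompt-LTL∖X. We show that this value is too small and determine the least cutoffs exactly. For LTL∖X, and for Prompt-LTL∖X under local bounded fairness, the least cutoff is $h+h^2$. For Prompt-LTL∖X under global bounded fairness it is $h+\binom{2h}{h}-2$. The exponential lower bound needs only a fixed process template and formulas of polynomial size with one prompt operator. We also characterize the minor-closed classes of topologies on which this last cutoff is linear or polynomial.

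## 1 Introduction

A distributed protocol is usually meant to run on networks of any size, while a model checker can only explore small ones. Parameterized model checking addresses this gap. It is undecidable in general [16], but for some classes of systems there is a *cutoff*: the correctness of a large instance is determined by instances of bounded size.

Token-passing systems are a central example. Emerson and Namjoshi [7] obtained cutoffs for rings. Clarke et al. [6] introduced a method for arbitrary graphs. It records how the $h$ processes named in a specification are connected, and replaces the graph by graphs with at most $2h$ vertices. Later work treats branching time [1] and multiple tokens [2]. Fairness can change the size of a cutoff, and for guarded protocols its effect was studied by Außerlechner et al. [3].

Jacobs, Sakr and Zimmermann [9] brought the cutoff method to Prompt-LTL [10], a logic that asks for a uniform bound on the waiting time for eventualities. For token-passing systems they assume *bounded fairness*: every process receives the token at bounded intervals. They state that $2h$ is a cutoff with or without promptness, and under local or global bounded fairness [9, Theorem 6 and Table 3].

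In this paper we determine the least cutoff in each of these four cases. All four are larger than $2h$, and in one case promptness raises the cutoff from quadratic to exponential.

**Motivating Example.** Take the ring $1\to p\to2\to q\to1$ and add a vertex $r$ with edges $1\to r\to1$. Let every process be able to pass the token at any time. Since $r$ must receive the token, all fair runs have the following LTL∖X property:

> Infinitely often, the token leaves process 1 and comes back without visiting process 2.

Now take any graph with four vertices in which 1 and 2 have the same connectivity. There is no edge between 1 and 2, there are paths in both directions, and no cycle through 2 avoids 1. The two paths therefore share no inner vertex, so together they form a ring through all four vertices. Circulating the token on this ring is bounded fair and violates the property.

Thus Theorem 6 of [9], which asserts that some such graph gives the same verdict, does not hold. Its monotonicity lemma extends a small graph to some larger graph, which need not be the given one.

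**Contributions.** We associate with every unobserved process a *box*, the set of pairs of observed processes between which it can carry the token. Connectivity records only the union of the boxes, whereas fairness requires each box to be used. From this we obtain the following results for $h\ge2$.

- The least cutoff is $h+h^2$ for LTL∖X, and for Prompt-LTL∖X under local bounded fairness (Theorem 1).
- The least cutoff is $h+\binom{2h}{h}-2$ for Prompt-LTL∖X under global bounded fairness (Theorem 2).
- Under global bounded fairness, deciding whether every topology that guarantees one specification guarantees another is in PSPACE for LTL∖X, but coNEXPTIME-hard for Prompt-LTL∖X (Theorem 3).
- On a minor-closed class of topologies, the cutoff in the setting of Theorem 2 is $O(h)$ exactly if the class has bounded treewidth. It is polynomial exactly if the class excludes some graph (Theorem 4).

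For each lower bound on cutoffs we give two specifications that no smaller network distinguishes, although the given network does. So no way of combining the verdicts of smaller networks can work.

These bounds concern the reduction of a given topology, as in [6, 9]. A particular family, such as rings, may need less. They also rely on the requirement that every process receives the token, and do not apply to models without it, such as that of [1].

## 2 Prompt-LTL∖X and Bounded Stuttering

Formulas of Prompt-LTL∖X are built from atomic propositions and their negations with $\wedge,\vee,\mathbf U,\mathbf R$ and $\mathbf F_{\mathbf p}$. They are evaluated on an infinite word $\sigma$, a position $i$ and a bound $k$, where

$$(\sigma,i,k)\models\mathbf F_{\mathbf p}\varphi\quad\text{iff}\quad(\sigma,j,k)\models\varphi\text{ for some }j\in[i,i+k].$$

The other operators, including the derived $\mathbf F$ and $\mathbf G$, have their usual meaning. Satisfaction is preserved when $k$ grows. LTL∖X is the fragment without $\mathbf F_{\mathbf p}$, and we negate its formulas freely.

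Write $\sigma\approx_d\sigma'$ if both words arise from one word $a_0a_1\dots$ by repeating each $a_m$ between $1$ and $d$ times. The copies of $a_m$ form *block* $m$. We need the following special case of the bounded stutter insensitivity introduced in [9].

**Lemma 1 (Bounded Stuttering).** If $\sigma\approx_d\sigma'$ and $(\sigma,0,k)\models\varphi$, then $(\sigma',0,dk)\models\varphi$.

*Proof.* We show by induction that $(\sigma,i,k)\models\varphi$ implies $(\sigma',i',dk)\models\varphi$ whenever $i$ and $i'$ lie in block $m$ of their respective words. Literals, $\wedge$, $\vee$ and $\mathbf G$ are immediate.

For $\mathbf U$ and $\mathbf F_{\mathbf p}$, let the witness in $\sigma$ lie in block $m'$. In $\sigma'$ take $i'$ if $m'=m$, and the first position of block $m'$ otherwise. For $\mathbf U$, each of the blocks $m,\dots,m'-1$ of $\sigma$ has a position satisfying the left operand, so that operand holds throughout these blocks of $\sigma'$. For $\mathbf F_{\mathbf p}$, we have $m'-m\le k$, so the new witness is at distance at most $dk$. Finally, $\varphi_1\mathbf R\varphi_2$ is equivalent to $\mathbf G\varphi_2\vee\varphi_2\mathbf U(\varphi_1\wedge\varphi_2)$. ∎

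## 3 Token-Passing Systems and Cutoffs

### 3.1 System Model

We use the model of [9]. Throughout, $h\ge2$ and $[h]=\{1,\dots,h\}$.

**Processes.** A *template* $T$ is a finite transition system with state set $Q_T$. Each state either holds the token or does not, and there are initial states of both kinds. A transition labeled $snd$ gives up the token, one labeled $rcv$ acquires it, and one labeled $\epsilon$ leaves its possession unchanged.

**Networks.** An *$h$-network* is a finite, strongly connected directed graph $G=(V_G,E_G)$ without self-loops, with $[h]\subseteq V_G$. The vertices in $[h]$ are *sites*, and the others are *relays*. Graphs that are not strongly connected have no fair runs and satisfy every specification, so we omit them.

**Runs.** The system $T_G$ has one copy of $T$ at each vertex. All copies start in initial states, and exactly one holds the token. A step is an $\epsilon$-transition of one process, or a simultaneous $snd$ and $rcv$ along an edge. Runs are infinite, and the step at moment $t$ leads from state $t$ to state $t+1$. The *trace* $\mathrm{tr}(x)$ of a run $x$ is its projection to the states of the sites. Specifications are evaluated on traces.

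**Fairness.** A run is

- *fair* if every process receives the token infinitely often;
- *$b$-lfair* if it is fair and every site receives the token in every interval $[t,t+b]$;
- *$b$-gfair* if every process receives the token in every interval $[t,t+b]$.

The local notion is spelled out in [9] only for guarded protocols. Ours is its direct analogue.

### 3.2 Specifications and Cutoffs

We write $T_G\models_{gb}\varphi$ if for every $b$ there is a $k$ such that $(\mathrm{tr}(x),0,k)\models\varphi$ for all $b$-gfair runs $x$. The relation $\models_{lb}$ is defined likewise with $b$-lfair runs.

For $\varphi$ in LTL∖X, both relations say that all fair runs satisfy $\varphi$. Indeed, the fair runs violating $\varphi$ form an $\omega$-regular set. If this set is nonempty, it contains an ultimately periodic run, which is $b$-gfair for some $b$.

**Cutoffs.** Fix a logic and $f\in\{lb,gb\}$. A *decomposition* of $G$ is a finite set $\mathcal S$ of $h$-networks such that, for all templates $T$ and formulas $\varphi$,

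$$T_G\models_f\varphi\iff T_H\models_f\varphi\text{ for all }H\in\mathcal S.$$

A number $c$ is a *cutoff* for a class of $h$-networks if each member has a decomposition into networks with at most $c$ vertices. These need not belong to the class. Parameterized model checking for any family within the class then reduces to finitely many checks of size at most $c$.

**Witnesses.** All lower bounds use one template $T^*$. Its states consist of the token bit and ten further bits. Every state is initial, and every transition consistent with the token bit is present. So the token can follow any infinite walk without $\epsilon$-steps, and a process can reset its ten bits whenever it receives the token.

A *$c$-witness at $G$* is a pair of formulas $(\varphi,\psi)$ such that

1. $T^*_G\not\models_f\varphi$ and $T^*_G\models_f\psi$;
2. $T^*_H\models_f\varphi\iff T^*_H\models_f\psi$ for every $h$-network $H$ with fewer than $c$ vertices.

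Given a $c$-witness, the verdict at $G$ is not a function of the verdicts at networks with fewer than $c$ vertices. In particular, every cutoff for a class containing $G$ is at least $c$.

## 4 Cutoffs for Arbitrary Topologies

Table 1 lists the cutoffs proved in this section. For $h=2,3,4,5$, the quadratic value is $6,12,20,30$ and the exponential value is $6,21,72,255$.

**Table 1.** Least cutoffs for the class of all $h$-networks, $h\ge2$.

| | Local bounded fairness | Global bounded fairness |
|---|---|---|
| LTL∖X | $h+h^2$ | $h+h^2$ |
| Prompt-LTL∖X | $h+h^2$ | $h+\binom{2h}{h}-2$ |

### 4.1 Boxes and Simulation up to Bounded Stuttering

**Hops.** The token goes from one site $i$ to the next site $j$ either by a *direct hop* $i\to j$ along an edge, or by a *detour* through one or more relays. We identify a detour with the pair $(i,j)\in[h]^2$, where $i=j$ is allowed. Let $D(G)$ be the set of direct hops possible in $G$, let $R(G)$ be the set of possible detours, and let $M(G)$ be their disjoint union. The *itinerary* of a fair run is its sequence of hops, starting at the first site that holds the token.

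**Boxes.** A *box* is a set $I\times O$ with nonempty $I,O\subseteq[h]$. For a relay $v$, let $\mathrm{In}(v)$ be the set of sites that reach $v$ by a walk whose inner vertices are relays. Let $\mathrm{Out}(v)$ be the set of sites that $v$ reaches in this way. The *boxes of $G$* are the sets

$$\mathrm{box}(v)=\mathrm{In}(v)\times\mathrm{Out}(v).$$

A detour can be routed through $v$ if and only if it lies in $\mathrm{box}(v)$, and then a walk with at most $2|V_G|$ edges suffices. In particular, $R(G)$ is the union of the boxes of $G$. A box of $G$ is *minimal* if it properly contains no box of $G$.

In the motivating example, the boxes of $p,q,r$ are $\{(1,2)\}$, $\{(2,1)\}$ and $\{(1,1)\}$.

For a set $D$ of direct hops and a set $\mathcal A$ of boxes, let $\mathrm{Net}(D,\mathcal A)$ be the following graph. It has the sites, the edges $D$, and, for each $I\times O\in\mathcal A$, one relay with in-neighbors $I$ and out-neighbors $O$. If $\bigcup\mathcal A=R(G)$, then $\mathrm{Net}(D(G),\mathcal A)$ is an $h$-network with hops $M(G)$ and boxes $\mathcal A$.

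The next lemma uses the standard construction that copies the sites and lets all other processes forward the token [6, 7, 9]. The addition is a choice of routes that preserves fairness.

**Lemma 2 (Simulation Lemma).** Let $M(G)=M(H)$. For all $T,b,\ell$ there are $b',d$ such that the following holds for every $b$-lfair run $x$ of $T_G$.

(a) If the itinerary of $x$ meets every box of $H$ infinitely often, then $T_H$ has a $b'$-lfair run $y$ with $\mathrm{tr}(x)\approx_d\mathrm{tr}(y)$.

(b) If it meets every box of $H$ within any $\ell$ consecutive hops, then $y$ is also $b'$-gfair.

*Proof.* Let $n=|V_H|$.

*Local runs of relays.* Take from $x$ the sequence $\rho_0$ of transitions of a process that starts without the token, and the sequence $\rho_1$ of the process that starts with it. Both send and receive infinitely often. By removing $\epsilon$-cycles, we may assume that they have fewer than $|Q_T|$ consecutive $\epsilon$-transitions.

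The relays of $H$ follow $\rho_0$, with one exception. Suppose that a relay starts with the token in $x$, and let $j$ be the first site to receive it. Some detour in $R(G)=R(H)$ ends at $j$, so some relay of $H$ has an edge to $j$. This relay starts with the token, follows $\rho_1$, and makes its first pass to $j$.

*Routes.* For each $e\in R(H)$, order the relays $v$ with $e\in\mathrm{box}(v)$ cyclically. Route successive occurrences of $e$ through successive relays in this order, using walks with at most $2n$ edges.

*Construction.* A *site step* is a step in which some site takes part. Start the sites as in $x$, keep the site steps of $x$ in order, and delete all other steps. Immediately before a site sends to a relay, insert the $\epsilon$-steps that prepare the first relay of the route to receive. Immediately before a site receives from a relay, insert the steps that carry the token to the last relay of the route and prepare that relay to send. This gives a run $y$ of $T_H$ with at most $K=4n|Q_T|$ inserted steps before each site step.

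Only site steps change the trace, and $x$ has at most $b$ consecutive other steps. So $\mathrm{tr}(x)\approx_d\mathrm{tr}(y)$ for $d=\max(b,K)+1$.

*Fairness.* Every site receives the token within any $b+1$ consecutive site steps, hence within any $L=(b+1)(K+1)$ consecutive steps of $y$. In case (a), for each relay $v$ of $H$ some $e\in\mathrm{box}(v)$ occurs infinitely often. The cyclic routing then visits $v$ infinitely often.

In case (b), any $\ell h^2n$ consecutive hops include $n$ occurrences of some $e\in\mathrm{box}(v)$, and so they visit $v$. Any $(\ell h^2n+1)L$ consecutive steps contain that many complete hops. Thus $b'=(\ell h^2n+1)L$ works in both cases. ∎

For the lower bounds, call a network *site-connected* if its direct hops alone connect the sites strongly. A *tour* is a closed walk from site 1 through all vertices. Every network has a tour that uses all its hops.

**Lemma 3 (Tour Lemma).** If $H$ is site-connected and $Z\subseteq[h]^2$ contains no box of $H$, then $H$ has a tour without detours from $Z$.

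*Proof.* For each relay $v$, route a detour in $\mathrm{box}(v)\setminus Z$ through $v$. Use direct hops to join these walks and to visit all sites. ∎

Hops can be observed in LTL∖X. Let $\mathit{tok}_i$ say that site $i$ holds the token, and put $\mathit{out}=\bigwedge_i\neg\mathit{tok}_i$. Define

$$\langle i\to j\rangle=\mathit{tok}_i\wedge(\mathit{tok}_i\,\mathbf U\,\mathit{tok}_j),$$

$$\langle(i,j)\rangle=\mathit{tok}_i\wedge\bigl(\mathit{tok}_i\,\mathbf U\,(\mathit{out}\wedge(\mathit{out}\,\mathbf U\,\mathit{tok}_j))\bigr).$$

Then $\langle\tau\rangle$ holds exactly when a site holds the token and the next hop is $\tau$. For a set $M$ of hops, let $\mathit{use}_M=\bigwedge_{\tau\in M}\mathbf F\langle\tau\rangle$. We write $D_{\rm all}$ for the set of all direct hops.

### 4.2 Cutoffs for LTL∖X and under Local Bounded Fairness

**Theorem 1 (Quadratic Cutoff).** Let $h\ge2$. For LTL∖X under either fairness notion, and for Prompt-LTL∖X under local bounded fairness, the least cutoff for the class of all $h$-networks is $h+h^2$.

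The two fairness notions agree on LTL∖X. It therefore suffices to prove the upper bound for Prompt-LTL∖X and the lower bound for LTL∖X.

**Lemma 4 (Upper Bound, Local Bounded Fairness).** For Prompt-LTL∖X and $\models_{lb}$, every $h$-network $G$ has a decomposition into networks with at most $h+h^2$ vertices.

*Proof.* Let $X$ range over the subsets of $R(G)$ that meet every box of $G$. For $e\in X$, put $B_e=\{e\}$. For $e\in R(G)\setminus X$, let $B_e$ be any box of $G$ containing $e$. The network

$$H_X=\mathrm{Net}\bigl(D(G),\{B_e:e\in R(G)\}\bigr)$$

has at most $h^2$ relays, and $M(H_X)=M(G)$.

Suppose that $T_{H_X}\models_{lb}\varphi$ for all $X$, and fix $b$. For each $X$, take the constants $b'_X,d_X$ of Lemma 2, and a bound $k_X$ for the $b'_X$-lfair runs of $T_{H_X}$. Let $x$ be a $b$-lfair run of $T_G$. The set $X$ of detours that occur infinitely often in $x$ meets every box of $G$, and hence every box of $H_X$. By Lemmas 2(a) and 1, $x$ satisfies $\varphi$ with bound $d_Xk_X$. The maximum over the finitely many $X$ is independent of $x$, so $T_G\models_{lb}\varphi$.

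Conversely, a fair run of $T_{H_X}$ uses every $e\in X$ infinitely often, because $\{e\}$ is a box of $H_X$. It therefore meets every box of $G$ infinitely often. By the same two lemmas, $T_G\models_{lb}\varphi$ implies $T_{H_X}\models_{lb}\varphi$. ∎

**Lemma 5 (Lower Bound, LTL∖X).** There is an $(h+h^2)$-witness in LTL∖X at the network

$$G_{\rm quad}=\mathrm{Net}\bigl(D_{\rm all},\{\{e\}:e\in[h]^2\}\bigr).$$

*Proof.* Let $M$ be the set of all hops, and put

$$\varphi=\neg\mathit{use}_M,\qquad\psi=\varphi\vee\bigwedge_{e\in[h]^2}\mathbf{GF}\langle e\rangle.$$

In $G_{\rm quad}$, repeating a tour that uses all hops violates $\varphi$. Fairness forces $\psi$.

Let $H$ have fewer than $h^2$ relays. If it satisfies $\varphi$, it satisfies $\psi$. Otherwise $M(H)=M$, so $H$ is site-connected. Some singleton $\{e\}$ is not a box of $H$, and Lemma 3 gives a tour that avoids $e$. Follow one tour that uses all hops, and then repeat the tour that avoids $e$. This run is fair and violates $\psi$. ∎

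### 4.3 Cutoffs for Prompt-LTL∖X under Global Bounded Fairness

In Lemma 4, one set $X$ of detours accounts for the fairness of a whole run. Under global bounded fairness, every long interval must be fair on its own, and different intervals may use different sets. A prompt formula can examine exponentially many such intervals in one run.

**Theorem 2 (Exponential Cutoff).** Let $h\ge2$. For Prompt-LTL∖X under global bounded fairness, the least cutoff for the class of all $h$-networks is

$$h+\binom{2h}{h}-2.$$

The upper bound is attained by decompositions with a single network. The lower bound has a witness whose formulas have size polynomial in $h$ and one occurrence of $\mathbf F_{\mathbf p}$ each.

We begin with the combinatorial part. Sperner theorems for such families are known [8], and we include a short proof. Call $I\times O$ a *middle box* if $I,O$ are nonempty and $|I|+|O|=h$.

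**Lemma 6 (Antichains of Boxes).** The middle boxes form a largest family of pairwise incomparable boxes. There are $\binom{2h}{h}-2$ of them.

*Proof.* Put $N=\binom{2h}{h}$. Identify $I\times O$ with the disjoint union of $I$ and $O$, a subset of two copies of $[h]$. This identification respects inclusion, and the boxes are the subsets that meet both copies. Exactly two sets of size $h$ are not boxes, so there are $N-2$ middle boxes.

Suppose that an antichain $\mathcal F$ consists of $N-1$ boxes, of which $s$ are not middle boxes. Then $s\ge1$. The LYM inequality [12] states that $\sum_{F\in\mathcal F}\binom{2h}{|F|}^{-1}\le1$. For $r\ne h$ we have $\binom{2h}{r}\le Nh/(h+1)$. Hence $(N-1+s/h)/N\le1$, that is, $s\le h$.

A box of size less than $h$ is contained in at least $h+1$ middle boxes. A box of size greater than $h$ has a subset of size $h+1$. This subset has $h+1$ subsets of size $h$, of which at most one is not a box, since $h\ge2$. In either case $\mathcal F$ misses at least $h$ middle boxes. So $|\mathcal F|\le(N-2-h)+s\le N-2$, a contradiction. ∎

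**Lemma 7 (Upper Bound, Global Bounded Fairness).** Every $h$-network $G$ has a set $\mathcal A$ of at most $\binom{2h}{h}-2$ of its boxes such that $H=\mathrm{Net}(D(G),\mathcal A)$ is an $h$-network and

$$T_G\models_{gb}\varphi\iff T_H\models_{gb}\varphi$$

for all $T$ and all $\varphi$ in Prompt-LTL∖X.

*Proof.* Let $\mathcal A$ be a smallest set of boxes of $G$ that includes all minimal boxes and has union $R(G)$. Every non-minimal member contains a pair that lies in no other member, since otherwise it could be removed. Replacing each such member by the singleton of that pair gives $|\mathcal A|$ pairwise incomparable boxes. Lemma 6 now bounds $|\mathcal A|$.

We have $M(H)=M(G)$, and every box of either network contains a box of the other. In a $b$-gfair run of either system, any $b+1$ consecutive hops span at least $b+1$ steps and so visit every relay. These hops therefore meet every box of both networks. Lemma 2(b) applies in both directions with $\ell=b+1$. Its constants do not depend on the run, so Lemma 1 gives the equivalence. ∎

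For the lower bound, we show how a formula can query the boxes of a network. Nine bits of each site in $T^*$ form three registers $u,z,w$ of $3h$ bits each. The tenth bit of site 1 is called $\mathit{on}$. A register value $w$ describes the set

$$Z(w)=\{i\in[h]:w_i=1\}\times\{j\in[h]:w_{h+j}=1\}.$$

This set is a box or empty, and every box has such a description.

**Lemma 8 (Query Lemma).** Let $M$ be a set of hops whose direct hops connect the sites strongly, and let $\beta(u,z,w)$ be a propositional formula. One can construct in polynomial time a Prompt-LTL∖X formula $\Phi(M,\beta)$ with one occurrence of $\mathbf F_{\mathbf p}$ and the following property. For every $h$-network $H$, we have $T^*_H\not\models_{gb}\Phi(M,\beta)$ if and only if $M\subseteq M(H)$ and

$$\exists u\,\forall z\,\exists w:\quad\beta(u,z,w)\text{ holds and }Z(w)\text{ contains no box of }H.\tag{1}$$

*Proof.* A *phase* is a maximal interval in which $\mathit{on}$ holds. Put

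$$\mathit{start}(\chi)=\neg\mathit{on}\wedge\bigl(\neg\mathit{on}\,\mathbf U\,(\mathit{on}\wedge\chi)\bigr),\qquad\mathit{hit}=\bigvee_{i,j\in[h]}\bigl(w_i\wedge w_{h+j}\wedge\langle(i,j)\rangle\bigr).$$

Outside a phase, $\mathit{start}(\chi)$ says that $\chi$ holds at the first moment of the next phase. The formula $\mathit{hit}$ says that a site holds the token and the next hop is a detour in $Z(w)$.

Let $\theta$ be the conjunction of the following LTL∖X formulas, where $r$ ranges over $[3h]$:

1. $\mathit{use}_M$;
2. $\neg\mathit{on}\wedge\mathbf{GF}\mathit{on}\wedge\mathbf{GF}\neg\mathit{on}$;
3. $\bigwedge_r(\mathbf Gu_r\vee\mathbf G\neg u_r)$;
4. $\mathbf G\bigl(\mathit{on}\to\bigwedge_r((w_r\,\mathbf U\,\neg\mathit{on})\vee(\neg w_r\,\mathbf U\,\neg\mathit{on}))\bigr)$;
5. $\mathbf G\bigl(\mathit{on}\to\bigwedge_r((z_r\oplus\bigwedge_{s<r}z_s)\leftrightarrow(\mathit{on}\,\mathbf U\,\mathit{start}(z_r)))\bigr)$;
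6. $\mathbf G\bigl(\mathit{on}\to(\beta\wedge\neg\mathit{hit})\bigr)$.

By conjuncts 2–4, there are infinitely many phases, all finite, $u$ is constant, and $w$ is constant within each phase. By conjunct 5, the value of $z$ at any moment of a phase, plus one modulo $2^{3h}$, is its value at the start of the next phase. So $z$ is constant within each phase and takes every value in some phase. Define

$$\Phi(M,\beta)=\neg\theta\ \vee\ \mathbf F\,\mathit{start}(\mathbf F_{\mathbf p}\neg\mathit{on}).$$

A run violates this formula with bound $k$ exactly if it satisfies $\theta$ and every phase has more than $k$ moments.

*Only if.* There is a $b$ such that, for every $k$, some $b$-gfair run violates the formula with bound $k$. Take such a run for $k=2b+1$. Conjunct 1 gives $M\subseteq M(H)$. Let $u$ be the constant value of the first register. Given $z$, take a phase with this value. Let $t$ be its first moment and $w$ its value of the third register. Then $\beta(u,z,w)$ holds.

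Suppose that $\mathrm{box}(v)\subseteq Z(w)$ for a relay $v$. Site 1 holds the token at some moment $t_1\in[t+1,t+b+1]$, and $v$ receives it at some moment $t_2\in[t_1,t_1+b]$. Consider the last moment in $[t_1,t_2]$ at which a site holds the token. It is at most $t+2b+1$, so it lies in the phase. The next hop is a detour through $v$, so $\mathit{hit}$ holds there. This contradicts conjunct 6.

*If.* Since $M\subseteq M(H)$, the network $H$ is site-connected. Fix $u$ and values $w(z)$ as in (1). For each $z$, Lemma 3 gives a tour $C_z$ without detours from $Z(w(z))$. Let $C$ be a tour that uses all hops of $H$, and let $L$ be the maximum length of these finitely many tours.

Given $k$, start with the token at site 1, with $\mathit{on}$ false, and with the chosen $u$. For $z=0,1,2,\dots$ modulo $2^{3h}$, do the following.

- Follow $C$. On receiving the token, each site sets its bits of the second and third registers according to $z$ and $w(z)$. In the last step, site 1 sets $\mathit{on}$.
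- Follow $C_z$ exactly $k+1$ times without changing the registers. In the last step, site 1 clears $\mathit{on}$.

This run satisfies $\theta$, and all its phases have more than $k$ moments. Any $2L$ consecutive steps contain a complete tour, so the run is $2L$-gfair. Since $L$ does not depend on $k$, we get $T^*_H\not\models_{gb}\Phi(M,\beta)$. ∎

**Lemma 9 (Lower Bound, Global Bounded Fairness).** Let $G$ be site-connected with $\mu\ge1$ minimal boxes. For $\models_{gb}$, there is an $(h+\mu)$-witness at $G$ in Prompt-LTL∖X.

*Proof.* Let $\beta_1$ say: if $Z(z)$ contains no box of $G$, then $w=z$. Let $\beta_2$ say: $\beta_1$ holds, $Z(u)$ is a minimal box of $G$, and $z=u$ implies $w=z$. Put $\varphi=\Phi(M(G),\beta_1)$ and $\psi=\Phi(M(G),\beta_2)$.

Whenever $w$ is unconstrained, we can choose it with $Z(w)=\emptyset$. By Lemma 8, $H$ therefore violates $\varphi$ exactly if $M(G)\subseteq M(H)$ and every set $Z(z)$ that contains no box of $G$ also contains no box of $H$. Equivalently,

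$$M(G)\subseteq M(H)\text{ and every box of }H\text{ contains a box of }G.\tag{2}$$

Likewise, $H$ violates $\psi$ exactly if (2) holds and some minimal box of $G$ contains no box of $H$. Under (2), a box of $H$ that lies inside a minimal box of $G$ equals that box. So $H$ violates $\psi$ exactly if

$$\text{(2) holds and some minimal box of }G\text{ is not a box of }H.\tag{3}$$

For $H=G$, condition (2) holds and (3) fails. If $H$ has fewer than $\mu$ relays, then (2) and (3) are equivalent. ∎

*Proof of Theorem 2.* Lemma 7 gives the upper bound. For the lower bound, let $G_{\exp}=\mathrm{Net}(D_{\rm all},\mathcal A)$, where $\mathcal A$ is the set of middle boxes. All its $\binom{2h}{h}-2$ boxes are minimal, so Lemma 9 applies.

A set $I\times O$ contains a box of $G_{\exp}$ exactly if $I,O\ne\emptyset$ and $|I|+|O|\ge h$. It is a minimal box exactly if, in addition, $|I|+|O|=h$. Threshold functions have formulas of polynomial size [17]. Hence $\beta_1$, $\beta_2$ and the witness have polynomial size. ∎

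**Remark 1 (Quantified Specifications).** Both lower bounds persist when the formulas are universally quantified over all tuples of $h$ distinct processes. Smaller graphs do not distinguish $\varphi$ from $\psi$ at any tuple, so it suffices to show that $G_{\rm quad}$ and $G_{\exp}$ satisfy their $\psi$ at every tuple. A tuple can violate $\psi$ only if all hops are possible for it, which requires out-degree at least $h$ at each of its vertices. The relays of both graphs have out-degree at most $h-1$. The tuple must therefore be a permutation of the sites, and every such permutation extends to an automorphism.

**Remark 2 (Single Networks).** If a decomposition must consist of one network, as in [9, Theorem 6], then all four entries of Table 1 become $h+\binom{2h}{h}-2$.

For the upper bound, the network of Lemma 7 also works for $\models_{lb}$, by Lemma 2(a). For the lower bound, let $T^*_H$ satisfy the same LTL∖X formulas as $T^*_{G_{\exp}}$. It violates $\neg\mathit{use}_{D_{\rm all}}$, so $H$ is site-connected. By fairness and Lemma 3, a site-connected network satisfies $\bigvee_{e\in Z}\mathbf F\langle e\rangle$ exactly if $Z$ contains one of its boxes. Hence $H$ and $G_{\exp}$ have the same minimal boxes.

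### 4.4 The Complexity of Comparing Specifications

The gap between the two cutoffs has an algorithmic counterpart. In the *implication problem* we are given $h$ in unary, a template $T$, and formulas $\varphi,\psi$. The question is whether $T_G\models_{gb}\varphi$ implies $T_G\models_{gb}\psi$ for all $h$-networks $G$. This is parameterized model checking of $\psi$ over the topologies that guarantee $\varphi$.

**Theorem 3 (Implication Problem).** The implication problem is in PSPACE for LTL∖X. For Prompt-LTL∖X it is coNEXPTIME-hard, even for the fixed template $T^*$.

*Proof.* Let $\varphi,\psi$ be in LTL∖X. If $G$ satisfies $\varphi$ but not $\psi$, then so does some member of any decomposition of $G$. By Theorem 1, it suffices to enumerate the networks with at most $h+h^2$ vertices. Their global states have polynomial size, so the usual on-the-fly search for a fair counterexample [18] needs polynomial space.

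For hardness, we use the NEXPTIME-complete problem Succinct 3SAT [13]. An instance is a circuit that maps each clause index in $\{0,1\}^n$ to three literals. A literal consists of $n$ bits for the variable and one bit for the sign, and we view it as a subset $\lambda\subseteq[n+1]$. Let $h$ be the maximum of $n+2$ and the number of gates. The boxes

$$B_\lambda=(\lambda\cup\{h\})\times\bigl(([n+1]\setminus\lambda)\cup\{h\}\bigr)$$

are pairwise incomparable. Call $\lambda$ *true in $H$* if $B_\lambda$ contains no box of $H$. We define two propositional formulas, both constructible in polynomial time.

- $\beta$ says that $Z(w)=B_\lambda$, where the variable of $\lambda$ is given by the first $n$ bits of $u$, and its sign by the first bit of $z$.
- $\beta'$ says that the last $h$ bits of $w$ list the gate values of the circuit on the first $n$ bits of $z$, and that $Z(w)=B_\lambda$ for one of the three output literals.

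Put $\varphi=\Phi(D_{\rm all},\beta)$ and $\psi=\Phi(D_{\rm all},\beta')$. By Lemma 8, $H$ satisfies $\varphi$ but not $\psi$ exactly if it has all direct hops, no two complementary literals are true in $H$, and every clause has a literal that is true in $H$.

Such a network yields a satisfying assignment. Conversely, given a satisfying assignment, take $H=\mathrm{Net}(D_{\rm all},\{B_\lambda:\lambda\text{ is false}\})$. By incomparability, the literals true in $H$ are exactly those true under the assignment. So the implication fails if and only if the instance is satisfiable. ∎

## 5 Cutoffs for Minor-Closed Classes of Topologies

We now ask which topologies still admit a linear cutoff. For a class $\mathcal C$ of undirected graphs, consider the $h$-networks whose underlying undirected graph lies in $\mathcal C$. Let $c_{\mathcal C}(h)$ be their least cutoff for Prompt-LTL∖X under global bounded fairness.

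**Theorem 4 (Cutoffs for Minor-Closed Classes).** Let $\mathcal C$ be closed under minors.

1. If $\mathcal C$ has bounded treewidth, then $c_{\mathcal C}(h)=O(h)$.
2. If $\mathcal C$ has unbounded treewidth but excludes some graph, then $c_{\mathcal C}(h)=\Omega(h^2)$ and $c_{\mathcal C}(h)=h^{O(1)}$.
3. If $\mathcal C$ contains all graphs, then $c_{\mathcal C}(h)=h+\binom{2h}{h}-2$.

The last case is Theorem 2. By Lemma 7, the other upper bounds follow by counting distinct boxes, which we do in Lemmas 10 and 11. A minor-closed class of unbounded treewidth contains all planar graphs [14], so the remaining lower bound follows from Lemmas 9 and 12.

The first count uses a standard protrusion decomposition (cf. [4]).

**Lemma 10 (Bounded Treewidth).** An $h$-network of treewidth at most $p$ has at most $2h(p+1)+(4h+1)2^{4p+4}$ distinct boxes.

*Proof.* Take a rooted tree decomposition of width at most $p$ in which every node has at most two children. For each site, mark one node whose bag contains it. Close the marked set under lowest common ancestors. There are now at most $2h$ marked nodes, and their bags contain at most $2h(p+1)$ vertices. Deleting the marked nodes leaves at most $4h+1$ subtrees, each adjacent to at most two marked nodes.

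Every vertex outside the marked bags is a relay and occurs in exactly one of these subtrees. Let $W$ be the set of such vertices for one subtree. All neighbors of $W$ outside $W$ lie in the union $S$ of the adjacent marked bags, and $|S|\le2p+2$.

Put $\mathrm{In}(s)=\{s\}$ for a site $s$. For $v\in W$, the set $\mathrm{In}(v)$ is the union of the sets $\mathrm{In}(s)$ over those $s\in S$ that reach $v$ by a walk with inner vertices in $W$. So it takes at most $2^{2p+2}$ values on $W$. The same holds for $\mathrm{Out}(v)$. ∎

The second count adapts the argument that bounds the VC dimension of balls in minor-free graphs [5] and digraphs [11].

**Lemma 11 (Excluded Minor).** For fixed $p\ge2$, an $h$-network without a $K_p$ minor has $O(h^{2p-2})$ distinct boxes.

*Proof.* Suppose that the sets $\mathrm{In}(v)$ shatter a set $S=\{s_1,\dots,s_p\}$ of sites. Let $V_i$ consist of $s_i$ and all relays $v$ for which $i$ is the least index with $s_i\in\mathrm{In}(v)$. These sets are disjoint. Along a walk through relays, $\mathrm{In}$ can only grow. So a walk from $s_i$ through relays to $v\in V_i$ stays in $V_i$, and $V_i$ is connected.

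For $i<j$, take a relay $v$ with $\mathrm{In}(v)\cap S=\{s_i,s_j\}$. A walk from $s_j$ through relays to $v$ starts in $V_j$, ends in $V_i$, and stays in $V_i\cup V_j$. Hence an edge joins $V_i$ and $V_j$. This gives a $K_p$ minor, a contradiction.

By the Sauer–Shelah lemma [15], a family of subsets of $[h]$ that shatters no set of size $p$ has at most $\sum_{r<p}\binom hr$ members. This bounds the number of sets $\mathrm{In}(v)$ and, symmetrically, the number of sets $\mathrm{Out}(v)$. ∎

**Lemma 12 (Planar Networks).** For $h\ge4$, there is a planar site-connected $h$-network with $\lfloor h/4\rfloor^2$ minimal boxes.

*Proof.* Let $r=\lfloor h/4\rfloor$. Take an $r\times r$ grid of relays with edges directed to the right and upwards. Give each row and each column an entry site with an edge to its first relay, and an exit site with an edge from its last relay. Join these $4r$ sites by a directed ring around the grid, and insert the remaining sites into this ring.

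For the relay in column $i$ and row $j$, the set $\mathrm{In}$ consists of the entry sites of the columns $\le i$ and the rows $\le j$. The set $\mathrm{Out}$ consists of the exit sites of the columns $\ge i$ and the rows $\ge j$. Containment between two such boxes forces both coordinates to be equal, so all $r^2$ boxes are distinct and minimal. ∎

## 6 Conclusions

We have determined the least cutoffs for token-passing systems on arbitrary topologies in which every process must receive the token. For $h\ge2$, fairness alone requires $h+h^2$ processes. Promptness adds nothing to this under local bounded fairness, but raises it to $h+\binom{2h}{h}-2$ under global bounded fairness. In the latter setting, the minor-closed classes with a linear cutoff are exactly those of bounded treewidth.

Two of our further results are not tight. We have not determined the degree of the polynomial in Theorem 4, even for planar topologies, and we have not proved an upper bound matching the hardness result in Theorem 3.
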